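# SFR: Near-Optimal Conservative Exploration in Every Adversarial Bandit Problem, with an Unobserved Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative bandit algorithm must never fall more than $\varepsilon t$ behind an incumbent baseline after $t$ rounds. We study this requirement when an adversary chooses all rewards, including those of the baseline, and the baseline's reward is seen only when it is played. We show that the minimax regret of every finite problem is determined, up to a factor $\ln(1/\varepsilon)$ and an additive $\sqrt T$, by its unconstrained regret curve. The upper bound comes from Self-Financed Rollout (SFR), which makes any adversarial bandit algorithm conservative and also applies to infinite problems. For $K$ arms and a small probability $\delta$ of violating the constraint, we determine the minimax regret up to universal constants:
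$$\min\Big\{T,\sqrt{KT}+\frac K\varepsilon\Big\}+\frac{\ln(1/\delta)}{\varepsilon}\ln\Big(1+\frac{\varepsilon T}{\ln(1/\delta)}\Big).$$

## 1 Introduction

Adversarial bandit algorithms come with guarantees that need no statistical assumptions. Their regret is well understood for finitely many arms, for expert advice, and for linear rewards.

However, an operator who already runs a working policy may not accept the early losses of such an algorithm. Wu et al. (2016) therefore required the learner to earn at least a $1-\alpha$ fraction of the cumulative reward of a default arm at all times. Their formulation allows arbitrary default rewards, but their adversarial analysis assumes $K$ arms and a known constant default reward $\mu_0$. It pays a penalty $\tilde O(K/(\alpha\mu_0)^2)$, compared with $\tilde O(K/(\alpha\mu_0))$ in the stochastic case. They left open whether adversarial rewards are intrinsically harder, and proposed extensions to richer problems.

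We treat the general problem, in which the action space is arbitrary and the baseline is adversarial too. This raises two difficulties. i) *Hidden spending:* the learner does not see what the baseline would have earned, so it does not know how much budget remains. ii) *Perishable opportunities:* the best action may earn its whole advantage while the learner is saving budget, so exploration cannot simply be postponed.

SFR tries an alternative to the baseline with a probability that rises when the alternatives earn more than the baseline. Successful exploration thus pays for further exploration.

Our contributions are as follows. We give a reduction that makes any adversarial bandit algorithm conservative. We prove a converse reduction, which shows that the resulting bound is nearly optimal for each finite problem separately. For $K$ arms we close the remaining gap, and find an unavoidable product of two logarithms.

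## 2 Related Work

*Conservative Exploration:* Following Wu et al. (2016), the constraint was studied in linear bandits (Kazerouni et al., 2017) and reinforcement learning (Garcelon et al., 2020). Du et al. (2021) and Yang et al. (2022) give general reductions. These extensions assume stochastic rewards, for which postponed exploration is as informative as immediate exploration. The closest adversarial result is Corollary 8 of Wu et al., quoted above.

*Regret to a Favored Action:* With full information, constant regret to one action is almost free (Even-Dar et al., 2008; Sani et al., 2014). Lattimore (2015) shows that this fails for bandits. His guarantees hold in expectation at a fixed horizon, whereas our constraint concerns the whole realized path.

*Combining Bandit Algorithms:* We use several existing ideas. Our update is a perturbed linear reward–inaction rule (Shapiro and Narendra, 1969; Gadat et al., 2018). Its bias plays the role of the bias in Exp3.P (Auer et al., 2002). Cancelling importance weights against a negative regret term follows Agarwal et al. (2017) and Foster et al. (2020). Running one copy of an algorithm per dyadic sampling probability is due to Jin et al. (2023). Our converse starts from the duality between minimax and Bayesian regret, as used by Bubeck et al. (2015).

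## 3 Problem Setting

### 3.1 Bandit Model

We use the protocol of Foster et al. (2022). A *problem* consists of an action set $\Pi$ and a class $\mathcal M$ of models. A model $M$ assigns to each action $a$ a distribution over a reward in $[0,1]$ and a side observation. Its mean reward is $f^M(a)$. We assume that $\mathcal M$ contains a *blank* model, in which every action yields reward $1/2$ and a fixed observation. The problem is *finite* if $\Pi$, $\mathcal M$ and the set of possible feedback values are finite.

In round $t$, an adversary who has seen the past chooses $M_t\in\mathcal M$, and we write $f_t=f^{M_t}$. An algorithm draws $a_t$ from a distribution determined by its past actions and feedback. The unconstrained minimax regret is
$$R(n)=\inf_{\text{algorithm}}\ \sup_{\text{adversary},\,a\in\Pi}\ \mathbb E\sum_{t\le n}\big(f_t(a)-f_t(a_t)\big).$$
Padding with the blank model shows that $R$ is nondecreasing. Also $R(0)=0$ and $R(n)\le R(n-1)+1$.

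**The baseline.** In the conservative game, the adversary also chooses a baseline reward $b_t\in[0,1]$. The learner has two options:

- It plays the baseline ($Z_t=0$), and receives and observes $r_t=b_t$.
- It makes a *trial* ($Z_t=1$) of an action $a_t$, and receives $r_t=x_t$ and the side observation, drawn from $M_t(a_t)$. It does not see $b_t$.

The *deficit* after $t$ rounds is $D_t=\sum_{s\le t}(b_s-r_s)$.

**Constraint.** Fix $\varepsilon\in(0,1]$ and a horizon $T$. A learner is *$\delta$-safe* if, against every adversary,
$$\mathbb P\big(D_t\le\varepsilon t\ \text{ for all }t\le T\big)\ge1-\delta .$$
If $b_t\ge\mu$ for all $t$, then $\varepsilon=\alpha\mu$ gives the constraint of Wu et al.

**Objective.** We study
$$V=\inf_{\delta\text{-safe learner}}\ \sup_{\text{adversary},\,a\in\Pi}\ \mathbb E\sum_{t\le T}\big(f_t(a)-r_t\big).$$
To compete with the baseline as well, one includes it in $\Pi$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

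## 4 Structural Properties of Conservative Exploration

**A reduction by waiting.** For $K$ arms, one can play the baseline until $\varepsilon t$ exceeds the high-probability regret bound of Exp3-IX (Neu, 2015), and then run that algorithm. This is safe and has regret $\tilde O(\sqrt{KT}+K/\varepsilon^2)$.

**What waiting misses.** Waiting is expensive only if some action beats the baseline, and such an action can finance exploration. Reaching regret $R(n)/n$ per round costs about $R(n)$, and saving this amount takes $R(n)/\varepsilon$ rounds. This suggests the complexity term
$$\Psi=\max_{1\le n\le T}\ \frac{R(n)}{n}\,\min\Big\{T,\frac{R(n)}{\varepsilon}\Big\}.$$
A second term accounts for hidden spending. Put
$$\Phi(z)=\frac z\varepsilon\ln\Big(1+\frac{\varepsilon T}{z}\Big),\qquad \ell=\ln\frac1\delta,\qquad L=\max\Big\{4,\ \ln\frac{\log_2^2(2T)}{\delta}\Big\}.$$
Note that $\Phi(z)\ge(\ln2)\min\{T,z/\varepsilon\}$.

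**A bound for every problem.** SFR has two parts. A *gate* chooses a trial probability $p_t$. A *proposer* sees $p_t$ and suggests an action $a_t$, which is tried with probability $p_t$. The main structural fact is that the gate refunds the proposer for rounds in which feedback is scarce.

**Proposition 4.1 (Self-Financing).** *With any proposer, the gate of Section 5 is $\delta$-safe. Moreover, for every adversary and every $a\in\Pi$,*
$$\mathbb E\sum_{t\le T}\big(f_t(a)-r_t\big)\le3000\,\Phi(L)+7\sqrt T+S(a),$$
*where*
$$S(a)=\mathbb E\sum_{t:\,p_t>0}\Big(f_t(a)-f_t(a_t)-\frac{\varepsilon}{20}\cdot\frac{1-p_t}{p_t}\Big).$$

The next two propositions show that both complexity terms are necessary.

**Proposition 4.2 (Cost of Exploration).** *Let the problem be finite with all mean rewards at least $1/4$, and let $\delta\le1/4$. Then $V\ge R(T)$ and $\Psi\le384V+\min\{T,8/\varepsilon\}$.*

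The condition on the means is a normalization. The map $x\mapsto(1+2x)/4$ enforces it and halves $R$.

**Proposition 4.3 (Cost of Hidden Spending).** *If $\varepsilon\le1/40$ and $\delta\le10^{-6}$, then $V\gtrsim\Phi(\ell)$. The bound is attained by oblivious adversaries that use only the blank model.*

The matching bounds below hold in the range
$$\varepsilon\le1/40,\qquad\delta\le\min\{10^{-6},\,1/\log_2(2T)\},\tag{1}$$
in which $\ell\le L\le3\ell$.

**Theorem 4.1.** *Assume (1). For every finite problem with mean rewards at least $1/4$,*
$$R(T)+\Psi+\Phi(\ell)\ \lesssim\ V\ \lesssim\ R(T)+\sqrt T+\Psi\ln\frac2\varepsilon+\Phi(\ell).$$
*With $\Phi(L)$ in place of $\Phi(\ell)$, the upper bound holds for all problems and all $\varepsilon,\delta$. In it, $R$ may be replaced throughout by any attainable regret bounds with $R(0)=0$ and $R(n)\le R(n-1)+1$.*

**Theorem 4.2.** *Consider arms $0,\dots,K$ with adversarial rewards in $[0,1]$, where arm $0$ is the baseline and regret is measured against all $K+1$ arms. Under (1), the minimax regret of $\delta$-safe learners is*
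$$\asymp\ \min\Big\{T,\ \sqrt{KT}+\frac K\varepsilon\Big\}+\Phi(\ell),$$
*against both oblivious and adaptive adversaries. With $\Phi(L)$ in place of $\Phi(\ell)$, the upper bound holds for all $\varepsilon,\delta$.*

## 5 SFR Algorithm

The gate works in epochs of doubling length. An epoch consists of *stages*, each of which puts a *stake* $c$ at risk. A ramp stage keeps the trial probability small. If it earns enough, the stake doubles. Once the stake can cover the fluctuations of a whole epoch, a final stage allows any trial probability.

**Algorithm 1: The gate.** For $n=1,2,4,\dots$, process the epoch of rounds $n,\dots,2n-1$, stopping after round $T$.

1. Set $c=\varepsilon n/10$. If $c<2L$, the epoch is *idle*: use $p_t=0$ throughout. Otherwise it is *active*.
2. Start a stage with $u=c/n$ and the following parameters.
   - *Ramp stage*, if $c^2\le Ln$: $\ \lambda=\dfrac{c}{40Ln}$, $\ v=0$, $\ w=\lambda c$.
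   - *Final stage*, if $c^2>Ln$: $\ \lambda=\dfrac1{2\sqrt n}$, $\ v=\lambda+\dfrac{2L}c$, $\ w=\dfrac12$.
3. In each round, set
$$p_t=\frac{w+\lambda u}{1+\lambda u+\lambda v},$$
obtain a proposal $a_t$, and draw $Z_t\sim\mathrm{Bernoulli}(p_t)$.
4. If $Z_t=1$, try $a_t$ and set $w\leftarrow p_t+\lambda(1-p_t)x_t$. Otherwise, play the baseline and set $w\leftarrow p_t-\lambda p_tb_t$.
5. In a ramp stage, if now $w\ge9\lambda c$, the stage *succeeds*: double $c$ and return to Step 2.

The general proposer uses $m$-round algorithms with regret at most $R(m)$. Let
$$\rho=\frac{\Psi+R(T)}T,\qquad\sigma_j=\frac{\varepsilon2^j}{80}.$$
Set $m_1=T$. For $j\ge2$, let $m_j$ be the least $m\ge1$ with $R(m)\le(\sigma_j+\rho)m$. Then $m_j\le T$.

**Algorithm 2: The general proposer.**

1. Assign round $t$ to the *level* $j\ge1$ with $2^{-j}\le p_t<2^{1-j}$.
2. If $\sigma_j\ge1$, propose any action. Otherwise, draw $a_t$ from the current action distribution of level $j$'s own copy of the $m_j$-round algorithm.
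3. If $Z_t=1$, forward the action and its feedback to that copy with probability $2^{-j}/p_t$. The copy ignores all other rounds.
4. Restart the copy after every $m_j$ forwarded rounds.

## 6 Examples

**Square-root problems.** If regret $\min\{n,\sqrt{\kappa n}\}$ is attainable for $n\le T$, with $\kappa\ge1$, then $\Psi\le\kappa/\varepsilon$. Hence SFR has regret
$$O\Big(\sqrt{\kappa T}+\frac{\kappa\ln(2/\varepsilon)}\varepsilon+\Phi(L)\Big).$$
Known algorithms give the following values (Bubeck and Cesa-Bianchi, 2012; Bubeck et al., 2017).

| Adversarial problem | $\kappa$ |
|---|---|
| Contextual bandits with $K$ arms and $N$ policies | $O(K\ln N)$ |
| Linear bandits with $N$ actions in $\mathbb R^d$ | $O(d\ln N)$ |
| Bandit convex optimization in $\mathbb R^d$ | $\mathrm{poly}(d,\ln T)$ |

**Slower rates.** Suppose $R(n)\asymp n^{2/3}$ for $n\le T$. Then $\Psi\asymp\sqrt{T/\varepsilon}$ for $1/\varepsilon\le T\le1/\varepsilon^3$. In this range the price of conservatism grows polynomially with the horizon.

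**The setting of Wu et al.** If $b_t=\mu_0$ is known, the deficit is observable. Run the $K$-armed learner with $\varepsilon=\alpha\mu_0/2$ and $\delta=1/T$, and switch permanently to the baseline if $D_t>\varepsilon t$. Trials occur only when $\varepsilon t\ge1$, so $D_t\le\alpha\mu_0t$ holds surely. The switch adds at most $1$ to the expected regret, which is
$$O\Big(\sqrt{KT}+\frac{K+\ln^2(2T)}{\alpha\mu_0}\Big).$$
Thus their quadratic penalty is unnecessary in expectation. With an unobserved baseline, the price is nevertheless superlinear in $1/\varepsilon$. For $T\ge\ell/\varepsilon^2$, Proposition 4.3 forces regret $\gtrsim\ln(1/\delta)\ln(1/\varepsilon)/\varepsilon$.

## 7 Conclusion

The price of conservatism against an adversary has two parts. One is read off the unconstrained regret curve. The other is the same for all problems and comes from not observing the baseline. For $K$ arms, both are determined up to constants. We leave open whether the factor $\ln(2/\varepsilon)$ in Theorem 4.1 is ever necessary. Our safety guarantee holds with high probability along the whole path, while our regret bounds hold in expectation against each fixed action.

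# Supplementary Material

## A Proof of the Main Theorems

We first derive the theorems from the three propositions.

### A.1 Proof of Theorem 4.1

The lower bound follows from Propositions 4.2 and 4.3, since $\min\{T,8/\varepsilon\}\lesssim\Phi(\ell)$.

For the upper bound, we bound $S(a)$ under Algorithm 2. We may assume that some epoch is active, since otherwise $S(a)=0$. Then $T\ge20L/\varepsilon$, so $1/\varepsilon\le\Phi(L)$.

At a level $j\ge2$ we have $(1-p_t)/p_t>2^{j-1}-1\ge2^{j-2}$. The refund in $S(a)$ is therefore at least $\sigma_j$ per round. In particular, levels with $\sigma_j\ge1$ contribute at most zero.

Fix a level with $\sigma_j<1$. Call the forwarded rounds between two restarts a *block*, and condition on the history when a block begins. The rest of the system acts on the copy as a legitimate randomized adversary. Indeed, it can toss the trial and forwarding coins before the proposal is drawn. It can also draw the proposals of unforwarded rounds itself, because their distribution depends only on the copy's history. If the block is unfinished at time $T$, it completes the block with the blank model. Hence each block has conditional expected regret at most $R(m_j)$ against $a$.

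Let $T_j$ be the number of rounds at level $j$, and let $N_j$ be the number forwarded. Each is forwarded with conditional probability $2^{-j}$, whatever $M_t$ and $a_t$ are. At most $1+N_j/m_j$ blocks begin. Therefore
$$\mathbb E\sum_{t\text{ at level }j}\big(f_t(a)-f_t(a_t)\big)\le2^jR(m_j)\Big(1+\frac{\mathbb EN_j}{m_j}\Big)=2^jR(m_j)+\frac{R(m_j)}{m_j}\,\mathbb ET_j .$$
Level 1 uses a single block and contributes at most $2R(T)$. After the refund, a level $j\ge2$ contributes at most $2^jR(m_j)+\rho\,\mathbb ET_j$.

We claim that $\sigma_jR(m_j-1)\le\varepsilon\Psi$ for $j\ge2$. This is trivial if $m_j=1$. Otherwise, $n=m_j-1$ satisfies $R(n)/n>\sigma_j+\rho$, so $TR(n)/n>\Psi$. By the definition of $\Psi$, this forces $R(n)^2/(\varepsilon n)\le\Psi$. The claim follows because $\sigma_j<R(n)/n$.

Since $R(m_j)\le R(m_j-1)+1$, we obtain
$$2^jR(m_j)=\frac{80\sigma_j}\varepsilon R(m_j)\le80\Psi+\frac{80\sigma_j}\varepsilon .$$
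At most $\log_2(40/\varepsilon)$ levels $j\ge2$ have $\sigma_j<1$, and their $\sigma_j$ sum to less than $2$. Thus
$$S(a)\le3R(T)+\Psi+80\,\Psi\log_2\frac{40}\varepsilon+\frac{160}\varepsilon .$$
Proposition 4.1 completes the proof. ∎

### A.2 Proof of Theorem 4.2

*Upper bound.* Let $k=K+1$, $\gamma=\min\{\varepsilon/20,\sqrt{k/T}\}$ and $\eta=\gamma/\sqrt k$. The proposer is the INF algorithm of Audibert and Bubeck (2009), in regularized form, on all $k$ arms. In active rounds it draws $a_t$ from
$$q_t=\arg\min_{q}\Big\{\eta\sum_{s<t}\langle q,\hat y_s\rangle-2\sum_i\sqrt{q_i}\Big\},\qquad\hat y_{t,i}=\frac{Z_t\mathbf 1\{a_t=i\}(1-x_t)}{p_t\,q_{t,i}},$$
where $q$ ranges over the simplex and sums run over active rounds. For nonnegative loss vectors, this rule satisfies the standard inequality (Lattimore and Szepesvári, 2020, Chapter 28)
$$\sum_t\big(\langle q_t,\hat y_t\rangle-\hat y_{t,a}\big)\le\frac{2\sqrt k}\eta+\eta\sum_t\sum_iq_{t,i}^{3/2}\hat y_{t,i}^2 .$$
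The estimates are unbiased. The inner sum on the right has conditional mean at most $\sum_i\sqrt{q_{t,i}}/p_t\le\sqrt k/p_t$. Since $1/p_t=1+(1-p_t)/p_t$ and $\gamma\le\varepsilon/20$,
$$S(a)\le\frac{2k}\gamma+\gamma T\lesssim\sqrt{KT}+\frac K\varepsilon .$$
Now apply Proposition 4.1 and the trivial bound $T$.

*Lower bound.* Every algorithm for $k\ge2$ arms has regret at least $\frac1{20}\min\{T,\sqrt{kT}\}$ on some fixed reward sequence (Auer et al., 2002, Theorem 5.1). Proposition 4.3 gives the term $\Phi(\ell)$.

For the remaining term, let $t_0=\min\{T,\lfloor K/(4\varepsilon)\rfloor\}$. Give the baseline reward $1/2$ and all other arms reward $0$. With probability at least $1-\delta$, a safe learner plays the other arms at most $2\varepsilon t_0\le K/2$ times by round $t_0$. Hence some arm $i\ge1$ is still unplayed with probability at least $(1-\delta)/2$. Changing the reward of arm $i$ to $1$ does not change this probability, and gives regret at least $(1-\delta)t_0/4$. ∎

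## B Proof of the Propositions

We use two helper lemmas, proved in Section C.

**Lemma B.1 (One Round of the Gate).** *Fix $\lambda,\theta\in(0,1/2]$, $u,v\ge0$, $w\in(0,1)$ and $x,b\in[0,1]$. Let $p$, $Z$ and the updated value $w^+$ be as in Algorithm 1, and let $\omega=p/(1-p)$. Then $w^+\in(0,1)$ and*
$$\mathbb E\Big[\frac1\lambda\ln\frac{w^+}w\Big]\ge(1-p)(x-b)+\frac{u-\lambda}\omega-v.\tag{2}$$
*Moreover, there is a function $\xi$ of $Z$ with $\mathbb Ee^{\theta\xi}\le e^{\theta(\lambda+2\theta)\omega}$ such that*
$$Z(b-x)\le\frac1\lambda\ln\frac{1-w^+}{1-w}+u-v\omega+\xi.\tag{3}$$

**Lemma B.2 (Anti-Concentration).** *Let $Y$ be a sum of at least $m\ge1$ independent centered Bernoulli variables with parameters in $[1/4,3/4]$. Then $\mathbb P(Y>0)\ge1/12$. If $\eta>0$ and $m$ of the parameters are at most $3/4-\eta$, then*
$$\mathbb P(Y>m\eta)\ge2^{-12}e^{-72m\eta^2}.$$

We also use two standard facts. The Bernoulli relative entropy satisfies $\mathrm{kl}(s,s')\le6(s-s')^2$ for $s'\in[1/4,3/4]$. For any event $A$, data processing gives
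$$\mathrm{KL}(P\,\|\,Q)\ge P(A)\ln\frac1{Q(A)}-\ln2.\tag{4}$$

### B.1 Proof of Proposition 4.1

We regard $x_t$ as drawn in every active round, before $Z_t$, and revealed only if $Z_t=1$. Lemma B.1 then applies conditionally on everything that precedes $Z_t$. Write $\omega_t=p_t/(1-p_t)$.

Consider a stage with stake $c$ in the epoch starting at round $n$. It lasts at most $n$ rounds. Let $w_1$ be its initial value of $w$, and put $\theta=L/c\le1/2$. In a ramp stage we have $\lambda c\le1/40$, and every round satisfies
$$p_t\le w+\lambda u\le10\lambda c\le\tfrac14,\qquad\omega_t\le\tfrac{40}3\lambda c,\qquad w^+\le p_t+\lambda\le11\lambda c.\tag{5}$$
In a final stage we have $\sqrt n<c/2$, because $L\ge4$.

*Safety.* Condition on the history at the start of the stage. By Lemma B.1 and Ville's inequality, with probability at least $1-e^{-L}$, all partial sums within the stage satisfy
$$\sum\xi_t\le c+(\lambda+2\theta)\sum\omega_t .$$
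There are at most $\log_2(2T)$ epochs. Each has at most $\log_2(2T)$ stages, since ramp stakes double and lie in $[2L,\sqrt{LT}]$. So these inequalities hold in all stages with probability at least $1-\delta$. We work on that event.

Sum (3) and use $un=c$. The deficit accumulated within the stage, up to any round, is at most
$$\frac1\lambda\ln\frac{1-w^+}{1-w_1}+2c+(\lambda+2\theta-v)\sum\omega_t,\tag{6}$$
where $w^+$ is the value of $w$ after that round.

In a final stage, the last term of (6) vanishes and the first is at most $2\sqrt n\ln2\le c$.

In a ramp stage, $\lambda\le\theta$. By (5), the last term is at most $3\theta n\cdot\frac{40}3\lambda c=c$. The first term is at most $-\lambda^{-1}\ln(1-\lambda c)\le2c$. When the stage succeeds, the first term is at most $-(w^+-w_1)/\lambda\le-8c$.

Thus a stage never adds more than $5c$ to the deficit, and a successful stage lowers it by at least $5c$. Let $c_0=\varepsilon n/10$. After $i$ successes, the deficit accumulated in the epoch is at most
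$$-5c_0(2^i-1)+5\cdot2^ic_0=\varepsilon n/2 .$$
Summing over this epoch and the earlier ones gives $D_t\le\varepsilon n\le\varepsilon t$.

*Regret.* Both kinds of stage have $u-\lambda\ge c/(2n)\ge\varepsilon/20$. Whether a round belongs to a given stage is decided before that round. Summing (2), conditionally on the start of the stage, therefore gives
$$\mathbb E\sum_{t\text{ in stage}}\Big((1-p_t)(x_t-b_t)+\frac{\varepsilon}{20\,\omega_t}\Big)\le\frac1\lambda\,\mathbb E\ln\frac{w_{\rm end}}{w_1}+vn .$$
By (5), the right side is at most $\lambda^{-1}\ln11\le96Ln/c$ in a ramp stage. In a final stage it is at most $2\sqrt n+2Ln/c$. The stakes double, so an active epoch contributes at most
$$192Ln/c_0+2\sqrt n=1920L/\varepsilon+2\sqrt n .$$

Active epochs have $20L/\varepsilon\le n\le T$, so there are at most $1.45\ln(1+\varepsilon T/L)$ of them. Their values of $2\sqrt n$ sum to at most $7\sqrt T$. The number of idle rounds is at most $\min\{T,40L/\varepsilon\}\le58\,\Phi(L)$, and each costs at most $1$.

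Finally, in an active round,
$$f_t(a)-r_t=\big(f_t(a)-x_t\big)+(1-Z_t)(x_t-b_t).$$
Taking expectations and adding the bounds proves the proposition. ∎

### B.2 Proof of Proposition 4.2

To see that $V\ge R(T)$, take $b_t=0$. Any learner yields an unconstrained algorithm that replaces each baseline play by a fixed action and ignores its feedback. This algorithm earns at least as much as the learner. Any adversary against it can be simulated in the conservative game.

Now fix $n\le T$ and put
$$r=R(n),\qquad\psi=\frac rn\min\Big\{T,\frac r\varepsilon\Big\},\qquad t_0=\min\Big\{T,\Big\lfloor\frac r{8\varepsilon}\Big\rfloor\Big\}.$$
Then $\psi\le8(t_0+1)r/n$. If $r<8$, then $\psi\le\min\{T,8/\varepsilon\}$, since $r\le n$. If $t_0<2n$, then $\psi\le16r\le16V$. We may therefore assume $r\ge8$ and $t_0\ge2n$. Set $\Delta=r/(4n)\le1/4$.

*The adversary.* The unconstrained $n$-round game is a finite zero-sum game. By the minimax theorem, there is a prior on pairs $(a^*,\varphi)$ under which every algorithm has expected regret at least $r$ against $a^*$. Here $\varphi$ maps a history $h$ of actions and feedback to the next model. The posterior given $h$ is proportional to the prior times the likelihood of the feedback, so it does not depend on the algorithm. Let $g(h)$ be the posterior mean of $f^{\varphi(h)}(a^*)$.

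In the conservative game, draw $(a^*,\varphi)$ from this prior. Let $h$ be the history of the learner's trials so far, and play
$$M_t=\varphi(h),\qquad b_t=g(h)-\Delta\in[0,1].$$
The hard instance thus advances only when the learner makes a trial.

Let $\tau$ be the first round at whose end $t=t_0$, or $n$ trials have been made, or $D_t>\varepsilon t$. After $\tau$, use the blank model and $b_t=1/2$. Let $N$ be the number of trials up to $\tau$.

Since $b_t$ is a function of $h$, baseline plays reveal nothing about $(a^*,\varphi)$. For the same reason, $\tau$ is a stopping time for the learner's observations. So on $\{t\le\tau\}$,
$$\mathbb E\big[f_t(a^*)\ \big|\ \text{learner's past},\,Z_t\big]=b_t+\Delta.\tag{7}$$

*Regret of the trials.* Let $X=\mathbb E\sum_{t\le\tau}Z_t(f_t(a^*)-x_t)$. We have $D_\tau\le\varepsilon t_0+1\le r/4$. By (7),
$$X=\mathbb ED_\tau+\Delta\,\mathbb EN\le r/2 .$$

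On the other hand, consider the following unconstrained algorithm. It simulates the learner until $\tau$, computing baseline rewards internally and using one real round per trial. It then runs a minimax algorithm for the remaining $n-N$ rounds. Given the past and $(a^*,\varphi)$, this last part has expected regret at most $R(n-N)\le r\,\mathbf 1\{N<n\}$. The choice of prior implies
$$r\le X+r\,\mathbb P(N<n).$$
Consequently $X\ge0$ and $\mathbb P(N<n)\ge1/2$.

*Regret of the baseline plays.* A safe learner has $N<n$ and no violation with probability at least $1/2-\delta\ge1/4$. On this event $\tau=t_0$, and the baseline is played at least $t_0-n\ge t_0/2$ times. By (7), the total expected regret against $a^*$ is
$$X+\Delta\,\mathbb E[\tau-N]\ge\frac{\Delta t_0}8=\frac{rt_0}{32n}\ge\frac{\psi}{384},$$
where the last step uses $t_0\ge2$. Some pair $(a^*,\varphi)$ attains this average. Maximizing over $n$ completes the proof. ∎

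### B.3 Proof of Proposition 4.3

We may assume that $T+1$ is a power of two. Otherwise we shorten the horizon by at most half and pad with $b_t=1/2$, which changes $\Phi(\ell)$ by at most a factor of two.

Every round uses the blank model, and the $b_t$ are independent Bernoulli variables. This is a mixture of oblivious adversaries. If $b_t$ has mean $1/2-\Delta_t$, the expected regret is $\mathbb E\sum_t(1-Z_t)\Delta_t$. The learner never sees $b_t$ in a trial round. Given its observations and its own randomness up to a stopping time, these hidden values are therefore still independent with their original laws.

For the epoch $n,\dots,2n-1$, define
$$B_n=2\varepsilon n,\qquad d_n=\frac1{6000}\min\Big\{1,\frac\ell{B_n}\Big\}.$$
Call the epoch *early* if $d_n\ge4\varepsilon$, and *late* otherwise. The early epochs come first. Summing over all epochs,
$$\sum_nnd_n\ge\frac1{6000}\sum_{t\le T}\min\Big\{1,\frac\ell{2\varepsilon t}\Big\}\gtrsim\Phi(\ell).\tag{8}$$
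We use one instance for each kind of epoch.

*Early epochs.* Take $\Delta_t=d_n$ in early epochs and $\Delta_t=0$ afterwards. Let $k_n=\lceil B_n/d_n\rceil$. Let $\tau$ be the first round at which the learner completes $k_n$ trials within some early epoch $n$.

Condition on the learner's information at $\tau$, and write $k=k_n$ and $d=d_n$. Let $Y$ be the centered sum of the hidden baseline rewards so far. The trials in each earlier epoch $n'$ have total expected gain at most $(k_{n'}-1)d_{n'}\le B_{n'}$. These amounts sum to at most $B_n\le kd$. Hence $D_\tau\ge Y-2kd$, and $Y>3kd$ implies $D_\tau>B_n>\varepsilon\tau$.

We have $kd^2\le B_nd+d^2\le\ell/3000$. By Lemma B.2 with $m=k$ and $\eta=3d$, the conditional probability of a violation is at least
$$2^{-12}e^{-648kd^2}\ge2^{-12}\delta^{1/4}\ge2\delta .$$
Safety therefore implies $\mathbb P(\tau\le T)\le1/2$. If $\tau$ does not occur, each early epoch has at most $B_n/d_n\le n/2$ trials. The regret is thus at least $\frac14\sum_{\rm early}nd_n$.

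*Late epochs.* Let $P$ be the instance with $\Delta_t=2\varepsilon$ in every round. Fix a late epoch. Let $N_0$ count its baseline plays, and let $A=\{N_0\le n/2\}$. The epoch contributes $2\varepsilon\,\mathbb E_PN_0$ to the regret.

If $P(A)<1/2$, this contribution is at least $\varepsilon n/2\ge nd_n/8$.

Otherwise, let $Q$ be obtained from $P$ by raising the baseline mean to $1/2+10\varepsilon\le3/4$ in this epoch. Under $Q$ and on $A$, the conditional mean of $D_{2n-1}$ given the learner's information is at least
$$12\varepsilon\cdot\frac n2-2\varepsilon\cdot2n=2\varepsilon n .$$
By Lemma B.2, a violation then has conditional probability at least $1/12$, so $Q(A)\le12\delta$. Apply the chain rule and (4) to the learner's observations:
$$6(12\varepsilon)^2\,\mathbb E_PN_0\ge\tfrac12\ln\frac1{12\delta}-\ln2\ge\frac\ell4 .$$
The contribution is then at least $\ell/(1728\varepsilon)\ge nd_n$.

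Thus the regret under $P$ is at least $\frac18\sum_{\rm late}nd_n$. By (8), one of the two instances gives regret $\gtrsim\Phi(\ell)$. ∎

## C Proof of the Helper Lemmas

**Proof of Lemma B.1.** Define
$$y=\frac{Zx}\omega-(1-Z)b,\qquad z=(1-Z)b\,\omega-Zx .$$
Both are at least $-1$. The update gives $w^+=p(1+\lambda y)$ and $1-w^+=(1-p)(1+\lambda z)$, so $w^+\in(0,1)$.

The definition of $p$ gives $w=p-\lambda\big(u(1-p)-vp\big)$. Using $\ln s\ge1-1/s$, we get
$$\ln\frac pw\ge\lambda\Big(\frac u\omega-v\Big),\qquad\ln\frac{1-p}{1-w}\ge\lambda(v\omega-u).\tag{9}$$

We have $\mathbb Ey=(1-p)(x-b)$ and $\mathbb Ey^2\le(1-p)^2/p+(1-p)=1/\omega$. Also $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$. With the first part of (9), these facts prove (2).

Set $\xi=Z(b-x)-\lambda^{-1}\ln(1+\lambda z)$. Then (3) follows from the second part of (9). If $Z=1$, then $b\le\xi\le b+\lambda$. If $Z=0$, then $-\omega\le\xi\le\min\{0,\,-b\omega+\lambda\omega^2\}$. Since $(1-p)\omega=p$ and $p(1+\omega)=\omega$,
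$$\mathbb E\xi\le\lambda\omega,\qquad\mathbb E\xi^2\le\tfrac94\omega .$$
Finally, $\theta\xi\le1$, and $e^s\le1+s+\frac34s^2$ for $s\le1$. Hence
$$\mathbb Ee^{\theta\xi}\le1+\theta\lambda\omega+2\theta^2\omega\le e^{\theta(\lambda+2\theta)\omega}.\qquad∎$$

**Proof of Lemma B.2.** A Bernoulli variable with variance $s^2\ge3/16$ has fourth cumulant $s^2(1-6s^2)\le0$. Hence $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality gives
$$(\mathbb E|Y|)^2\ge\frac{(\mathbb EY^2)^3}{\mathbb EY^4}\ge\frac{\mathbb EY^2}3 .$$
Since $Y$ is centered, the Cauchy–Schwarz inequality gives
$$\tfrac14(\mathbb E|Y|)^2=(\mathbb EY_+)^2\le\mathbb P(Y>0)\,\mathbb EY^2 .$$
This proves the first claim.

For the second, let $Q$ be the law in which the $m$ given parameters are raised by $\eta$. The first claim gives $Q(Y>m\eta)\ge1/12$, and $\mathrm{KL}(Q\,\|\,\mathbb P)\le6m\eta^2$. By (4),
$$6m\eta^2\ge\frac1{12}\ln\frac1{\mathbb P(Y>m\eta)}-\ln2,$$
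which rearranges to the stated bound. ∎
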